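# Number of relevant directions in Principal Component Analysis for concentrated data with dependent coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N_+$ be the number of eigenvalues of an $N\times N$ sample covariance matrix above a threshold. For Gaussian white noise, Majumdar and Vivo found that the rate function of $N_+/N$ behaves as $(\pi^2/2)\,\delta^2/\ln(1/|\delta|)$ at distance $\delta$ from its minimum. We prove that this singularity, with its constant, follows from concentration of measure. We assume that the samples are i.i.d. and centered, that their number is comparable to $N$, and that their covariance is bounded above and below (and circular, for complex or quaternion data). We also assume that convex Lipschitz functions of one sample have Gaussian tails, and that the threshold is in the bulk. The coordinates of a sample need not be independent, and no structure is imposed on their higher moments. We determine $\ln\mathbb E\,e^{sN_+}$ for all real $s$, up to an error $O(|s|+s^2)$. It follows that a deviation of at least $k$ eigenvalues has probability $\exp[-(1+o(1))\beta\pi^2k^2/(2\ln(N/k))]$ throughout $\sqrt{\ln N}\ll k\ll N$, where $\beta$ is the Dyson index.

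---

Principal Component Analysis (PCA) compresses a dataset by projecting it on the leading eigenvectors of its covariance matrix. Given $M$ samples $v_1,\dots,v_M$ of $N$ observables, one forms $\mathbf C=\sum_av_av_a^\dagger$. A common rule then keeps the $N_+$ eigenvalues larger than a threshold $\zeta N$. To judge whether the observed $N_+$ is surprising, one needs its likelihood under a model of the data, far into the tails.

Majumdar and Vivo [1] computed this likelihood by a Coulomb gas method, for independent standard Gaussian entries and $M-N=O(1)$. They found

$$
\mathbb P(N_+=\kappa N)\approx e^{-\beta N^2\psi_\zeta(\kappa)},\qquad
\psi_\zeta(\kappa^\star+\delta)\sim\frac{\pi^2}{2}\frac{\delta^2}{\ln(1/|\delta|)},\tag{1}
$$

where $\kappa^\star$ is the typical fraction, and inferred that the variance of $N_+$ grows as $(\beta\pi^2)^{-1}\ln N$. Rectangular Wishart matrices were treated in [2], and the underlying large deviation principle is due to Hiai and Petz [3]. These works rely on the explicit joint density of the eigenvalues.

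For independent non-Gaussian entries matching four Gaussian moments, Döring and Eichelsbacher [4] obtained the exponential rate for deviations of $o(\ln N)$ eigenvalues. Gaussian fluctuations of the count are known for Wigner-type matrices (see [5] and references therein). For Wigner matrices, Bourgade, Lopatto and Zeitouni [6] proved the sharp upper bound for deviations of order $\ln N$. The observables in a real dataset, however, are seldom linear combinations of independent variables. For concentrated samples without such a structure, the limiting spectrum [7] and local laws [8] are known, but they do not determine the constant in (1). Does that constant survive?

In this Letter we show that it does, from the scale of typical fluctuations up to deviations by a small fraction of $N$.

Our results are as follows. Let $\mathbb F$ be the real numbers, the complex numbers or the quaternions, with $\beta=1,2,4$ respectively. Identify $\mathbb F^N$ with $\mathbb R^n$, where $n=\beta N$. The samples are $v_a=\beta^{-1/2}\Sigma^{1/2}\xi_a$, with $\Sigma$ a positive matrix over $\mathbb F$. Fix $\tau\in(0,1)$.

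**(A)** The $\xi_a\in\mathbb R^n$ are independent with a common law $\mu$, which has mean zero and identity covariance. For every convex $1$-Lipschitz function $f$ and every $t>0$,

$$
\mu(|f-\mathbb E_\mu f|>t)\le2e^{-\tau t^2}.\tag{2}
$$

Put $\gamma=M/N$ and write $\langle\cdot\rangle$ for the normalized trace. The Marčenko–Pastur law associated with $(\gamma,\Sigma)$ is the probability measure on $[0,\infty)$ whose Stieltjes transform solves

$$
m(z)=\big\langle[(\gamma-1-zm(z))\Sigma-z]^{-1}\big\rangle,\tag{3}
$$

and for which $\gamma^{-1}[m(z)+(1-\gamma)/z]$ is also the Stieltjes transform of a probability measure on $[0,\infty)$. The function $m$ extends continuously from above to $(0,\infty)$, where the law has density $\rho=\pi^{-1}\operatorname{Im}m$ [9]. Let $\kappa^\star=\int_\zeta^\infty\rho$.

**(B)** The numbers $\gamma$, $\zeta$ and the eigenvalues of $\Sigma$ lie in $[\tau,1/\tau]$, and $\rho(\zeta)\ge\tau$.

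**Theorem.** *Under (A) and (B), there is a constant $C$ depending only on $\tau$ such that, for every real $s$,*

$$
\left|\ln\mathbb E\,e^{s(N_+-\kappa^\star N)}-\frac{s^2}{2\beta\pi^2}\ln\Big(1+\frac N{1+|s|}\Big)\right|\le C(|s|+s^2).\tag{4}
$$

**Corollary.** *Let $N\to\infty$ along any sequence of models satisfying (A) and (B) with $\tau$ and $\beta$ fixed.*

*(i) We have $\mathbb EN_+=\kappa^\star N+O(1)$ and $\operatorname{Var}N_+\sim(\beta\pi^2)^{-1}\ln N$, and $N_+$ is asymptotically Gaussian.*

*(ii) If $\sqrt{\ln N}\ll k\ll N$, then for either sign*

$$
\ln\mathbb P\big(\pm(N_+-\kappa^\star N)\ge k\big)\sim-\frac{\beta\pi^2k^2}{2\ln(N/k)}.\tag{5}
$$

*If also $k\gg\ln N$, the same asymptotics hold for $\ln\mathbb P(N_+=\lfloor\kappa^\star N\pm k\rfloor)$.*

*(iii) The lower and upper limits in $N$ of $-(\beta N^2)^{-1}\ln\mathbb P(N_+=\lfloor(\kappa^\star+\delta)N\rfloor)$ are both asymptotic to $(\pi^2/2)\,\delta^2/\ln(1/|\delta|)$ as $\delta\to0$.*

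Inequality (2) holds for independent bounded coordinates, the uniform law on the sphere, uniformly log-concave laws, and Lipschitz images of a Gaussian vector of any dimension [10]. It is preserved by bounded linear maps. Thus, for real data, any such centered sample with covariance bounded above and below is allowed.

Sub-Gaussian marginals would not suffice. Take $\beta=1$, $\Sigma=I$ and $M=N$ even. Let $\xi$ be $\sqrt2(\chi,0)$ or $\sqrt2(0,\chi)$ with equal probabilities, where $\chi$ is standard Gaussian in $\mathbb R^{N/2}$. Given these choices, $\mathbf C$ consists of two independent Wishart blocks. By (i), the variance is then asymptotically at least twice as large.

The proof smooths $N_+$ on a scale $\eta$, tilts the law of the data by the smoothed count, and follows the Laplace transform as $\eta$ decreases. The main difficulty is to find how one sample responds to the tilt, because (2) gives only the order of magnitude of this response. Proposition 3 shows that the other samples randomize the resolvent enough to force the Gaussian value.

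Several ingredients have earlier sources. Loop equations under a tilt go back to Johansson [11], and moment bootstraps over scales to Cacciapuoti, Maltsev and Schlein [12]. The coupling of one sample at a time follows Marton [13]. Our resolvent flow is a discrete analogue of the characteristics of von Soosten and Warzel [14]. The principle that a concentrated vector looks Gaussian in generic directions is due to Sudakov [15].

We begin with the Marčenko–Pastur equation. Constants $c,C$ depend only on $\tau$, and "bounded" means bounded by such a constant. We use $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. Put $T=\Sigma^{-1}$ and $w_0=\sqrt\zeta$. For $\operatorname{Im}w>0$, write $\eta=\arg w$ and

$$
h=wm(w^2)+\frac{1-\gamma}w,\qquad\Pi=-(h+wT)^{-1},\qquad g=\langle\Pi\rangle,\qquad D=1-\langle T\Pi^2\rangle .
$$

Since $\operatorname{Im}[w/(\lambda-w^2)]>0$ for $\lambda\ge0$, both $h$ and $g$ map the upper half-plane to itself. Equation (3) gives

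$$
h=\langle T\Pi\rangle+\frac{1-\gamma}{w},\qquad S_\star:=\frac h\gamma=-\frac1{w+g}.\tag{6}
$$

**Lemma 1.** *For a small $c_0>0$, let $\mathbb D=\{w:\ ||w|-w_0|\le c_0,\ 0<\eta\le\pi/2\}$.*

*(a) On $\mathbb D$, we have $|g|+|h|+\|\Pi\|\le C$ and $\operatorname{Im}g,\operatorname{Im}h,|D|\ge c$. These functions extend analytically, with the same bounds, to $|w-w_0|\le2c_0$. At $w_0$ we have $\langle T|\Pi|^2\rangle=1$.*

*(b) Let $w\in\mathbb D$ and $\alpha\in[0,1]$. Suppose that $\operatorname{Im}g'\ge0$, $|g'|\le C_0$ and $\operatorname{Im}(w+g')\ge1/C_0$. Put*

$$
h'=(1-\alpha)h-\frac{\alpha\gamma}{w+g'},\qquad \Pi'=-(h'+wT)^{-1}.
$$

*Then $|g'-g|\le C|g'-\langle\Pi'\rangle|$, where $C$ also depends on $C_0$.*

*Proof.* (a) Let $y=\sqrt\gamma\,\Pi/(w+g)$. From $\operatorname{Im}g\ge\operatorname{Im}h\,\langle|\Pi|^2\rangle$ and (6), we get

$$
\langle|y|^2\rangle\le\frac{\operatorname{Im}g}{\operatorname{Im}(w+g)}.
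$$

Hence $|\gamma+wh|=|hg|\le\sqrt\gamma$, so $h$ is bounded.

At $w_0$ we have $\operatorname{Im}h=\pi w_0\rho(\zeta)\ge c$. The imaginary part of (6) gives $\langle T|\Pi|^2\rangle=1$ there, so $\operatorname{Re}D=2\langle T(\operatorname{Im}\Pi)^2\rangle\ge c$. Since $D$ is the $h$-derivative of the first equation in (6), the implicit function theorem proves (a) in a disc around $w_0$.

On the rest of $\mathbb D$ we have $\operatorname{Im}w\ge c$. Thus $\|\Pi\|\le C$, the imaginary parts of $h$ and $g$ are at least $c$, and $\langle|y|^2\rangle\le1-c$. The bound on $D$ follows from $wD=(w+g)(1-\langle y^2\rangle)$.

(b) We may assume that $e=g'-\langle\Pi'\rangle$ is small. With $y'=\sqrt\gamma\,\Pi'/(w+g')$, subtraction gives $(1-\alpha\langle yy'\rangle)(g'-g)=e$. Taking imaginary parts as above gives $\alpha\langle|y'|^2\rangle\le1+C|e|$. Therefore

$$
2\operatorname{Re}(1-\alpha\langle yy'\rangle)\ge c(\eta+1-\alpha)+\alpha\langle|y-\bar y'|^2\rangle-C|e| .
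$$

If $\eta+1-\alpha$ is small, then $\sqrt\gamma/y'=\gamma-w(w+g')T+O(1-\alpha)$ has imaginary part at most $-c$. So $\operatorname{Im}y'\ge c$, and likewise $\operatorname{Im}y\ge c$. In every case the right side is bounded below by a positive constant. ∎

Next we introduce the resolvents. We view matrices over $\mathbb F$ as real $n\times n$ matrices commuting with $J_1=I,\dots,J_\beta$, the right multiplications by the standard units. The $J_l$ are orthogonal, and $J_l^\top J_{l'}$ is antisymmetric for $l\ne l'$. Real parts, imaginary parts and conjugates of matrices are taken entrywise.

Let $x_a$ be the $n\times\beta$ matrix with columns $J_l\xi_a/\sqrt n$. For $0\le j\le M$, put $\alpha=j/M$ and

$$
W_j=\sum_{a\le j}x_ax_a^\top,\qquad R_j=\big(W_j/w-wT-(1-\alpha)h\big)^{-1}.
$$

Write $W=W_M$ and $R=R_M$. If $\lambda_1,\dots,\lambda_N$ are the eigenvalues of $\mathbf C/N$, then $\langle TR\rangle=N^{-1}\sum_iw/(\lambda_i-w^2)$. A superscript $(a)$ means that $x_ax_a^\top$ is deleted and nothing else is changed. On $\mathbb D$, both $R_j$ and $R_j^{(a)}$ satisfy

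$$
\|R_j\|\le C/\eta,\qquad\operatorname{Im}R_j\ge c(\eta+1-\alpha)\bar R_jR_j .\tag{7}
$$

For $a\le j$, antisymmetry gives $x_a^\top R_j^{(a)}x_a=q_aI_\beta$, where $q_a=\xi_a^\top R_j^{(a)}\xi_a/n$. With $S_a=-1/(w+q_a)$, the Woodbury formula reads

$$
R_j=R_j^{(a)}+S_aR_j^{(a)}x_ax_a^\top R_j^{(a)},\qquad R_jx_a=-wS_aR_j^{(a)}x_a .\tag{8}
$$

The difference $R_j-R_j^{(a)}$ has rank at most $\beta$, so its trace norm is at most $C/\eta$. Define

$$
Z_a(B)=\frac{\xi_a^\top R_j^{(a)}B\xi_a}{n}-\langle R_j^{(a)}B\rangle,\qquad Z_a=Z_a(I),\qquad h_N=(1-\alpha)h+\frac1N\sum_{a\le j}S_a .
$$

If $B$ is a function of $T$, then $R_j^{-1}R_j=I$ and (8) give

$$
\mathcal D(B):=\big\langle[I+(h_N+wT)R_j]B\big\rangle=\frac1N\sum_{a\le j}S_a\big[\langle(R_j-R_j^{(a)})B\rangle-Z_a(B)\big].\tag{9}
$$

We now record the consequences of (A). For a random variable $X$, the notation $X=\mathcal O(u)$ means that $\|X\|_{L^p}\le C_pu$ for every finite $p$. Linear forms of $\xi\sim\mu$ are sub-Gaussian by (2). For $Z_\xi(A)=\xi^\top A\xi-\operatorname{Tr}A$, Adamczak's Hanson–Wright inequality [16] states that under (A)

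$$
\mu(|Z_\xi(A)|>t)\le C\exp\big[-c\min(t^2/\|A\|_2^2,\ t/\|A\|)\big].\tag{10}
$$

Consequently, for real symmetric $H$ with $\|H\|\le c$,

$$
0\le\Phi(H):=\ln\mathbb E_\mu e^{Z_\xi(H)}\le C\|H\|_2^2 .\tag{11}
$$

Say that a law $\nu$ has *cost* $\mathcal H$ if $\mathbb E_\mu(d\nu/d\mu)^2\le e^{\mathcal H}$. In that case $\nu(E)^2\le e^{\mathcal H}\mu(E)$ for every event $E$. So under $\nu$, for convex $f$,

$$
Z_\xi(A)=\mathcal O\big(\sqrt{1+\mathcal H}\,\|A\|_2+(1+\mathcal H)\|A\|\big),\qquad f-\mathbb E_\mu f=\mathcal O\big(\sqrt{1+\mathcal H}\operatorname{Lip}f\big).\tag{12}
$$

The relative entropy of $\nu$ is at most $\mathcal H$. The entropy inequality and (11) therefore give

$$
|\mathbb E_\nu Z_\xi(A)|\le C\big(\sqrt{\mathcal H}\,\|A\|_2+\mathcal H\|A\|\big).\tag{13}
$$

For small $\|H\|$, the law $\mu_H\propto e^{Z_\xi(H)}\mu$ has cost $C\|H\|_2^2$, by (11).

For $\sigma\ge1$, call a law $Q$ of the data *$\sigma$-tame* if its density with respect to $\mathbb P=\mu^{\otimes M}$ changes by a factor at most $e^\sigma$ when one sample changes. The conditional law of one sample given the others then has cost $\sigma$. Throughout, we write

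$$
r=N\eta,\qquad\theta=\sigma/r,\qquad\varepsilon=\theta+\eta .
$$

Note that $1/r\le\theta$.

**Lemma 2.** *Let $Q$ be $\sigma$-tame, $w\in\mathbb D$ and $\theta\le1$. Uniformly in $a\le j\le M$ and in bounded functions $B$ of $T$, we have under $Q$*

$$
\langle(R_j-\Pi)B\rangle=\mathcal O(\sqrt\theta),\qquad S_a-S_\star=\mathcal O(\sqrt\theta),\qquad Z_a(B)=\mathcal O(\sqrt\theta).
$$

*The last estimate also holds for any bounded matrix $B$ that depends only on the other samples.*

*Proof.* Fix $|w|$ and $j$, and put $g_N=\langle R_j\rangle$. We use the Schwarz–Pick lemma in the following form. For an analytic self-map of the upper half-plane, the modulus and the imaginary part change by a factor at most $2\eta'/\eta$ between the angles $\eta\le\eta'\le\pi/2$. This applies to $S_a$, and to $\langle R_jB\rangle$ when $B\ge0$.

Let $c_1$ be half the lower bound for $\operatorname{Im}g$. Let $\Omega_\eta$ be the event that $|g_N-g|\le c_1$ at all angles $2^l\eta\le\pi/2$ with $l\ge1$. On $\Omega_\eta$, the number $g'=g_N$ satisfies the hypotheses of Lemma 1(b) at every angle $\eta'\ge\eta$. This follows from Schwarz–Pick if $\eta'\le\pi/4$, and from (7) otherwise.

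By (7) and (10), the probability that $\Omega_\eta$ holds and $|S_a|>C$ at angle $\eta'$ is at most $Ce^{\sigma-cN\eta'}$. Taking $\eta'=t\eta$ and using Schwarz–Pick, we find at angle $\eta$ that

$$
Q(\Omega_\eta,\ |S_a|>Ct)\le Ce^{\sigma-ctr}\qquad(t\ge1).
$$

(For $t\eta>\pi/2$ the event is empty.) Since $r\ge\sigma$, we get $S_a=\mathcal O(1)$ on $\Omega_\eta$. On the same event, (7) and (12) give $Z_a(B)=\mathcal O(\sqrt\theta)$. Hence, on $\Omega_\eta$,

$$
\mathcal D(B)=\mathcal O(\sqrt\theta),\qquad S_a+\frac1{w+g_N}=S_a\frac{g_N-q_a}{w+g_N}=\mathcal O(\sqrt\theta).
$$

In particular $h_N-h'=\mathcal O(\sqrt\theta)$, with $h'$ as in Lemma 1(b).

On $\Omega'_\eta=\Omega_\eta\cap\{|h_N-h'|\le c\}$, the number $h_N$ lies in a fixed compact subset of the upper half-plane. The function $u\mapsto\mathcal D(B(u+wT)^{-1})$ is analytic there. Cauchy's formula on a fixed contour therefore extends our bound to the random point $u=h_N$. This gives $\langle R_jB\rangle=\langle\Pi'B\rangle+\mathcal O(\sqrt\theta)$ on $\Omega_\eta'$. Taking $B=I$ and applying Lemma 1(b) gives $g_N-g=\mathcal O(\sqrt\theta)$, and hence all the claims on $\Omega_\eta'$.

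By Markov's inequality, $\Omega_\eta\setminus\Omega'_\eta$ and $\Omega_\eta\setminus\Omega_{\eta/2}$ have probability at most $C_p\theta^p$ for every $p$. Summing over dyadic angles gives $Q((\Omega'_\eta)^c)\le C_p\theta^p$.

Finally, let $l\ge0$ be minimal such that $\Omega'_{2^l\eta}$ holds or $2^l\eta>\pi/4$. Then $Q(l>t)\le C_p2^{-pt}$. Schwarz–Pick now shows that $S_a$ and $\langle R_jB\rangle$ are $\mathcal O(1)$ on the whole space, since $B$ is a combination of four nonnegative matrices. Hölder's inequality and (12) finish the proof. ∎

From now on $|w|=w_0$ and $\theta\le\theta_0$, where $\theta_0$ is a sufficiently small constant. For Gaussian $\mu$ and small $\|H\|$, the leading term of $\Phi(H)$ is $\|H\|_2^2$. Under (A) this can fail for a given $H$. The key fact is that it holds on average when $H$ is built from the resolvent.

**Proposition 3.** *Let $Q$ be $\sigma$-tame, let $B$ be a bounded deterministic complex matrix, and let $0<\vartheta\le\theta$. With $\operatorname{sym}$ denoting the symmetric part, put*

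$$
H(G)=\vartheta\operatorname{sym}\operatorname{Re}(GB),\qquad\mathcal E(G)=\Phi(H(G))-\|H(G)\|_2^2 .
$$

*Then, for $G=\eta R$ and for $G=\eta R^{(a)}$,*

$$
|\mathbb E_Q\,\mathcal E(G)|\le C\varepsilon^{1/12}\vartheta^2r .
$$

*Proof.* By (7) and Lemma 2, $\|G\|\le C$ and $\|G\|_2^2=\mathcal O(r)$. In view of (11), we may assume that $\varepsilon$ is small. Applying (13) along a segment gives, for bounded $G,G'$ and $b=\|G\|_2+\|G'\|_2$,

$$
|\mathcal E(G)-\mathcal E(G')|\le C\vartheta^2\big(b\|G-G'\|_2+\vartheta b^2\big).\tag{14}
$$

So it suffices to treat $G=\eta R$.

We first describe the effect of adding one sample $\xi$. Fix a matrix $\hat R=R_j^{(a)}$ with $|\langle\hat R\rangle-g|\le2\theta^{1/4}$, and put $\hat G=\eta\hat R$. Then $\|\hat G\|\le C$ and $\|\hat G\|_2^2\le Cr$. By (8), adding $\xi$ changes $\hat G$ by $(S_a/S_\star)V$, where

$$
V=V(\xi)=\frac{S_\star}{\beta r}\sum_l\hat GJ_l\xi\xi^\top J_l^\top\hat G .
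$$

This change always has bounded trace norm.

Call $\xi$ *regular* if $|Z_\xi(\hat R)|\le cn$, with $c$ small. For regular $\xi$ we have $|S_a|\le C$ and, by (7), $|\hat G\xi|^2\le Cr$. Under any law of cost $\sigma$, regularity fails with probability at most $Ce^{-cr}$, and (12) gives

$$
\|V\|_1=\mathcal O(1),\qquad\mathbf 1_{\rm reg}(S_a-S_\star)=\mathcal O(\theta^{1/4}),\qquad\|(S_a/S_\star-1)V\|_1=\mathcal O(\theta^{1/4}).\tag{15}
$$

*Step 1: removing the tilt from a block of samples.* Put $K=\varepsilon^{-1/12}$ and $j_0=M-\lceil Kr\rceil$. This is positive because $K\eta\le\varepsilon^{11/12}$. Let $Q_j$ be the law under which the first $j$ samples are distributed as under $Q$ and the rest are fresh independent samples from $\mu$. Each $Q_j$ is $\sigma$-tame.

The laws $Q_j$ and $Q_{j-1}$ differ only in the conditional law of sample $j$ given the others. It is some $\nu$ of cost $\sigma$ in the first case, and $\mu$ in the second. Condition on the other samples and take $\hat R=R^{(j)}$. By Lemma 2, $|\langle\hat R\rangle-g|\le2\theta^{1/4}$ outside an event of probability $O(\theta)$.

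Let $u=\hat G\xi/\sqrt r$ and $u'=\hat G\xi'/\sqrt r$, viewed in $\mathbb R^{2n}$, where $\xi\sim\nu$ and $\xi'\sim\mu$. Both squared norms equal $d+\mathcal O(\sqrt\theta)$, with $d=\|\hat G\|_2^2/r\le C$. Let $u''$ be the radial projection of $u'$ onto the ball of radius $\sqrt d$. Then $\mathbb E|u'-u''|^2\le C\sqrt\theta$.

By Kantorovich duality [17, Theorem 5.10], the maximum of $\mathbb E\,u\cdot u''$ over couplings is the infimum of $\mathbb Ef(u)+\mathbb Ef_*(u'')$. Here $f_*$ ranges over continuous functions on the ball, and

$$
f(x)=\sup_{|v|\le\sqrt d}\,[x\cdot v-f_*(v)].
$$

Each such $f$ is convex and $\sqrt d$-Lipschitz, so (12) gives $\mathbb Ef(u)\ge\mathbb Ef(u')-C\sqrt\theta$. Moreover,

$$
f(u')+f_*(u'')\ge u'\cdot u''\ge\min(|u'|^2,d).
$$

The maximum is therefore at least $d-C\sqrt\theta$. We obtain a coupling with $\mathbb E|u-u'|^2\le C\sqrt\theta$, and hence $\mathbb E\|V(\xi)-V(\xi')\|_1\le C\theta^{1/4}$.

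By (15), the two resulting matrices $\eta R$ differ by $O(\theta^{1/4})$ in expected trace norm. On the exceptional event any coupling will do. Choose the couplings measurably [17, Corollary 5.22] and glue them for $j_0<j\le M$. This couples $G$ under $Q$ with $G'$ under $Q_{j_0}$ so that

$$
\mathbb E\|G-G'\|_2^2\le C\,\mathbb E\|G-G'\|_1\le CKr\theta^{1/4}.
$$

By (14), replacing $Q$ by $Q_{j_0}$ changes $\mathbb E\,\mathcal E(G)$ by at most $C\vartheta^2r(\sqrt K\theta^{1/8}+\theta)\le C\varepsilon^{1/12}\vartheta^2r$. For the rest of the proof we work under $Q_{j_0}$.

*Step 2: revealing the block.* Put $G_j=\eta R_j$. By (7) and Lemma 2,

$$
\|G_{j_0}\|_2^2=\mathcal O(r/K).\tag{16}
$$

For $j>j_0$, take $\hat R=R_j^{(j)}$, which depends only on the first $j-1$ samples. The resolvent identity gives $G_{j-1}=\hat G+(S_\star/r)\hat GG_{j-1}$. Thus

$$
\delta G:=G_j-G_{j-1}=(S_j/S_\star)V(\xi_j)-(S_\star/r)\hat GG_{j-1}.
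$$

Let $\mathsf t$ be the first $j\ge j_0$ with $|\langle R_j\rangle-g|>\theta^{1/4}$. Up to $\mathsf t$, each step changes $\langle R_j\rangle$ by at most $C/r$. Applying Lemma 2 on a grid of spacing $c\theta^{1/4}r$, which has $O(\theta^{-1/3})$ points, gives

$$
Q_{j_0}(\mathsf t\le M)\le C_p\theta^p\quad\text{for every }p.
$$

Given the past, and on $\{\mathsf t\ge j\}$, the sample $\xi=\xi_j$ has law $\mu$ and (15) applies. We then have $\|\delta G\|_2\le C$ and

$$
\|\delta G-V\|_2=\mathcal O(\theta^{1/4}),\qquad\|\mathbb E_\xi\delta G\|\le\frac{C\theta^{1/4}}r,\qquad\|\mathbb E_\xi\delta G\|_2\le\frac{C\theta^{1/4}}{\sqrt r}.\tag{17}
$$

For the last two bounds, note that $\mathbb E_\xi V=S_\star\hat G^2/r$. Also, Cauchy–Schwarz and (15) give

$$
\big\|\mathbb E_\xi[(\mathbf 1_{\rm reg}S_j-S_\star)\xi\xi^\top]\big\|\le C\theta^{1/4}.
$$

Irregular samples contribute $O(e^{-cr})$.

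*Step 3: bilinear forms have small fourth cumulant.* Let $\omega,\omega'$ be independent with law $\mu$. For a real matrix $A$, put

$$
\mathcal K(A)=\mathbb E(\omega^\top A\omega')^4-3\|A\|_2^4 .
$$

The associated symmetric four-linear form is a joint cumulant. By sub-Gaussianity, it is bounded by $C$ times the product of the four Hilbert–Schmidt norms. We claim that for bounded deterministic $B'$ and $j_0\le j\le M$,

$$
\big|\mathbb E\big[\mathbf 1_{\mathsf t>j}\,\mathcal K(\operatorname{Re}(B'G_j))\big]\big|\le Cr^2(K^{-2}+K\theta^{1/4}).\tag{18}
$$

Consider one step. Put $A=\operatorname{Re}(B'G_{j-1})$, $A'=\operatorname{Re}(B'V)$, $U=\omega^\top A\omega'$ and $U'=\omega^\top A'\omega'$. Expanding the quartic form and using (17), the conditional mean increment of $\mathcal K$ is

$$
6\,\mathbb E_\xi\big[\operatorname{Cov}_{\omega,\omega'}(U^2,U'^2)-2(\operatorname{Tr}A^\top A')^2\big]+O(\theta^{1/4}r).
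$$

The trace is $\mathcal O(1)$ by (15). The averaged covariance equals $\operatorname{Cov}(U^2,f^2)$, where $f(\omega,\omega')=(\mathbb E_\xi U'^2)^{1/2}$. This function is a seminorm in each variable, and

$$
f\le Cr^{-1}|\hat GB'^\top\omega|\,|\hat G\omega'|.
$$

Thus $f=\mathcal O(1)$, and its Lipschitz constant in either variable is $\mathcal O(r^{-1/2})$. Applying (2) in each variable gives $f-\mathbb Ef=\mathcal O(r^{-1/2})$. Hence $\operatorname{Cov}(U^2,f^2)=O(\sqrt r)$.

Each mean increment before $\mathsf t$ is therefore $O(\theta^{1/4}r)$. Summing over at most $\lceil Kr\rceil$ steps, and using (16) and the bound on $\mathsf t$, proves (18).

*Step 4: the increments of $\mathcal E$.* Again condition on a past with $\mathsf t\ge j$. The law $\nu=\mu_{H(G_{j-1})}$ has cost $\mathcal H=C\vartheta^2r$. Let $\omega\sim\nu$ be independent of $\xi$, and set

$$
Y=\operatorname{Re}Z_\omega(\delta G\,B),\qquad V_0=\operatorname{sym}\operatorname{Re}(VB),\qquad Y_0=Z_\omega(V_0).
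$$

The increment of $\Phi$ is $\ln\mathbb E_\nu e^{\vartheta Y}$. We have

$$
\omega^\top VB\omega=\frac{S_\star}{\beta r}\sum_l(\omega^\top J_l\hat G\xi)(\omega^\top B^\top J_l\hat G\xi).
$$

By polarization, its real and imaginary parts are fixed finite combinations of terms $r^{-1}(\omega^\top A\xi)^2$. Here $A=\operatorname{Re}(B'\hat G)$, with $B'$ bounded and deterministic. Together with (12) and (15), this gives $Y_0=\mathcal O(1)$ and $\mathbf 1_{\rm reg}(Y-Y_0)=\mathcal O(\theta^{1/4})$.

We also have $\mathbb E\,\mathbf 1_{\rm reg}e^{c|Y|}\le C$. Indeed, the term $r^{-1}Z_\omega(\hat GG_{j-1}B)$ is controlled by (10). For a term $r^{-1}(\omega^\top A\xi)^2$, integrate first over $\xi$ on the event $|A^\top\omega|^2\le Cr$. The complementary event has $\nu$-probability at most $Ce^{-r}$. On it, use Cauchy–Schwarz and the bound

$$
\mathbb E_\nu e^{2c(\omega^\top A\xi)^2/r}\le Ce^{\mathcal H/2},
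$$

which holds for regular $\xi$.

The remainder in the second-order Taylor expansion of $\ln\mathbb E_\nu e^{\vartheta Y}$ is at most $C\vartheta^3\,\mathbb E_\nu[|Y|^3e^{\vartheta|Y|}]\,\mathbb E_\nu e^{\vartheta|Y|}$. For irregular $\xi$, both $\ln\mathbb E_\nu e^{\vartheta Y}$ and $\vartheta\mathbb E_\nu Y$ are $O(\vartheta^2r)$, by (11) and (13). Furthermore, (13) and (17) give $\vartheta\,\mathbb E_\xi\mathbb E_\nu Y=O(\vartheta^2\theta^{1/4})$. Consequently,

$$
\mathbb E_\xi\ln\mathbb E_\nu e^{\vartheta Y}=\tfrac12\vartheta^2\,\mathbb E_\xi\operatorname{Var}_\nu Y_0+O(\vartheta^2\theta^{1/4}).\tag{19}
$$

We compare this variance with $2\|V_0\|_2^2$, its value for standard Gaussian $\omega$.

For the mean, put $\Gamma=\mathbb E_\nu\omega\omega^\top-I$. Then $\mathbb E_\nu Y_0$ is a combination of terms $r^{-1}\xi^\top A^\top\Gamma A\xi$. By (13), both $|\operatorname{Tr}A^\top\Gamma A|$ and $\|\Gamma\|_2$ are at most $C\theta r$. So $\mathbb E_\nu Y_0=\mathcal O(\theta)$.

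For the second moment, polarization writes $\mathbb E_\xi(\omega^\top V_0\omega)^2$ as a fixed finite combination $\sum_Ac_Af_A(\omega)^4$. The matrices $A$ have the same form as above, and

$$
f_A(\omega)=r^{-1/2}\big(\mathbb E_\xi(\omega^\top A\xi)^4\big)^{1/4}.
$$

Each $f_A$ is convex and $Cr^{-1/2}$-Lipschitz, with bounded mean. By (12),

$$
\mathbb E_\nu f_A^4=\mathbb E_\mu f_A^4+O(\sqrt\theta)=r^{-2}\big[3\|A\|_2^4+\mathcal K(A)\big]+O(\sqrt\theta).
$$

For Gaussian $\omega$, the same expectation is $3r^{-2}\mathbb E|A\xi|^4=3r^{-2}\|A\|_2^4+O(1/r)$. Thus

$$
\mathbb E_\xi\operatorname{Var}_\nu Y_0=2\,\mathbb E_\xi\|V_0\|_2^2+r^{-2}\sum_Ac_A\mathcal K(A)+O(\sqrt\theta).
$$

By (17), the mean increment of $\|H\|_2^2$ is $\vartheta^2\mathbb E_\xi\|V_0\|_2^2+O(\vartheta^2\theta^{1/4})$. Subtracting this from (19), the mean increment of $\mathcal E$ is

$$
\frac{\vartheta^2}{2r^2}\sum_Ac_A\mathcal K(A)+O(\vartheta^2\theta^{1/4}).
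$$

Within this error we may replace $\hat G$ by $G_{j-1}$ in each $A$. We sum up to $\mathsf t\wedge M$ and use (16), (18) and the bound on $\mathsf t$. This gives

$$
|\mathbb E\,\mathcal E(G_M)|\le C\vartheta^2r(K^{-1}+K^2\theta^{1/4})\le C\varepsilon^{1/12}\vartheta^2r.\qquad∎
$$

We can now compute the response of one sample to the tilt. From here on $j=M$. The smoothed count is

$$
F(\eta)=\frac1\pi\sum_{i=1}^N\arg(\lambda_i-w^2),\qquad w=w_0e^{\mathrm i\eta}.
$$

Each summand is a monotone function of $\lambda_i$ with values in $[-1,0]$. By interlacing, changing one sample changes $F$, and also $N_+$, by at most one. So $Q\propto e^{sF(\eta)}\mathbb P$ is $\sigma$-tame with $\sigma=1+|s|$.

**Lemma 4.** *For this $Q$, let $\mathbb E_a$ be the conditional expectation given all samples except $\xi_a$. Let $\mathbb E_a^{\rm G}$ denote integration of $\xi_a$ against the standard Gaussian law. Put $\ell=-(s/\pi)\operatorname{Im}(S_\star Z_a)$. For bounded functions $B$ of $T$, we have $\mathbb E_aZ_a(B)=\mathcal O(\theta)$ and*

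$$
\begin{aligned}
\mathbb E_QZ_a(B)&=\mathbb E_Q\mathbb E_a^{\rm G}[\ell Z_a(B)]+O(\theta\varepsilon^{1/24}),\\
\mathbb E_Q[Z_aZ_a(B)]&=\mathbb E_Q\mathbb E_a^{\rm G}[Z_aZ_a(B)]+O(\theta\varepsilon^{1/24}).
\end{aligned}\tag{20}
$$

*Proof.* Put $g_a=\langle R^{(a)}\rangle$. By Lemma 2, we may restrict to the event $\mathcal G=\{|g_a-g|\le\theta^{1/4}\}$, at the price of an error smaller than any power of $\theta$. By the matrix determinant lemma, the conditional law of $\xi_a$ is $\nu\propto e^\Psi\mu$, where

$$
\Psi=\frac s\pi\big[\arg(w+g_a+Z_a)-\arg(w+g_a)\big].
$$

On $\mathcal G$ we have

$$
|\Psi|\le C\sigma|Z_a|,\qquad|\Psi-\ell|\le C\sigma(\theta^{1/4}|Z_a|+|Z_a|^2).\tag{21}
$$

Put $\mathcal H=\sigma^2/r$. By (11), $\nu$ has cost $C(1+\mathcal H)$. So $Z_a(B)=\mathcal O(r^{-1/2}+\theta)$ under $\nu$. If $\mathcal H\le2$, expanding the exponential gives, under $\mu$,

$$
d\nu/d\mu=1+\ell+\mathcal O(\mathcal H+\theta^{1/4}\sqrt{\mathcal H}).\tag{22}
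$$

The bound $\mathbb E_aZ_a(B)=\mathcal O(\theta)$ follows from (22) when $\mathcal H\le2$, and from $r^{-1/2}\le\theta$ otherwise.

To prove (20), suppose first that $\mathcal H\le\varepsilon^{1/4}$. Then (22) gives (20) with $\mu$ in place of the Gaussian law. Now divide Proposition 3 by $\vartheta^2$, let $\vartheta\to0$, and polarize in $B$. This shows that the averaged covariances of the real and imaginary parts of the forms $Z_a(B)$ differ from their Gaussian values by $O(\varepsilon^{1/12}/r)$. This proves (20).

Suppose next that $\mathcal H>\varepsilon^{1/4}$. Then $1/r\le\theta\varepsilon^{3/4}$, so both expectations in the second line of (20) are $O(\theta\varepsilon^{3/4})$.

For the first line, let $Y$ be the real or imaginary part of $Z_a(B)$, and consider the convex function

$$
\varphi(t)=\mathbb E_Q\big[\mathbf 1_{\mathcal G}\ln\mathbb E_\mu e^{\Psi+t\sigma Y}\big],\qquad|t|\le1 .
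$$

Interpolate linearly between $\Psi$ and $\ell$. All intermediate laws have cost $C(1+\mathcal H)$. By (21), the replacement therefore changes $\varphi$ by at most $C\theta^{1/4}(\sqrt{\mathcal H}+\mathcal H)\le C\varepsilon^{1/8}\mathcal H$.

Now $\ell+t\sigma Y=Z_{\xi_a}(H_t)$, where $H_t$ has the form in Proposition 3 with $\vartheta=\theta$. Hence

$$
\varphi(t)=\mathbb E_Q\|H_t\|_2^2+O(\varepsilon^{1/12}\mathcal H).
$$

The main term is a quadratic polynomial in $t$. Its leading coefficient is $O(\mathcal H)$, and its linear coefficient is $\sigma\mathbb E_Q\mathbb E_a^{\rm G}[\ell Y]$. By convexity, $\varphi'(0)=\sigma\mathbb E_Q[\mathbf 1_{\mathcal G}Y]$ lies between the difference quotients at $t=\pm\frac12\varepsilon^{1/24}$. Since $\mathcal H/\sigma=\theta$, this proves (20). ∎

*Proof of the Theorem.* Put

$$
B=-T\Pi/D,\qquad\Delta=\langle T(R-\Pi)\rangle,\qquad\Theta=\langle(R-\Pi)B\rangle .
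$$

By (8), $1+w\langle TR\rangle=\gamma+wh_N$. So $h_N-h=\Delta$, and substitution in (9) gives

$$
\mathcal D(B)=\Delta+\Delta\Theta .
$$

We first dispose of the quadratic term. Lemma 2 gives

$$
\mathcal D(B)=-\frac{S_\star}N\sum_aZ_a(B)+\mathcal O(\theta),\qquad \Delta\Theta=\mathcal D(B)\Theta+\mathcal O(\theta^{3/2}).
$$

Deleting sample $a$ changes $\Theta$ by $O(1/r)$. The bound $\mathbb E_aZ_a(B)=\mathcal O(\theta)$ therefore yields

$$
\mathbb E_Q\Delta=\mathbb E_Q\mathcal D(B)+O(\theta^{3/2}),\qquad\mathbb E_Q\Delta=O(\theta).\tag{23}
$$

Next we evaluate $\mathbb E_Q\mathcal D(B)$ for small $\eta$. Iterating $S_a-S_\star=S_\star S_a(q_a-g)$ gives

$$
S_a=S_\star+S_\star^2(g_a-g)+S_\star^2Z_a+\mathcal O(\theta).
$$

By Lemma 4, the term containing $g_a-g$ contributes $O(\theta^{3/2})$ to $\mathbb E_Q[S_aZ_a(B)]$. The Gaussian expectations needed in (20) are

$$
\mathbb E_a^{\rm G}[Z_aZ_a(B)]=\frac2n\langle R^{(a)}R^{(a)}B\rangle,\qquad\mathbb E_a^{\rm G}[\bar Z_aZ_a(B)]=\frac2n\langle\bar R^{(a)}R^{(a)}B\rangle .
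$$

Define $I_1=w^{-2}\langle RWRB\rangle$ and $I_2=|w|^{-2}\langle\bar RWRB\rangle$. By (8), $I_1=\sum_aS_a\langle(R-R^{(a)})B\rangle$ exactly. By (8) and Lemma 2, up to errors $\mathcal O(\sqrt\theta/\eta)$,

$$
I_1=\frac{S_\star^2}N\sum_a\langle R^{(a)}R^{(a)}B\rangle,\qquad I_2=\frac{|S_\star|^2}N\sum_a\langle\bar R^{(a)}R^{(a)}B\rangle .
$$

Inserting (20) into (9), we obtain

$$
\mathbb E_Q\mathcal D(B)=\frac1N\Big(1-\frac2\beta-\frac{\mathrm is}{\pi\beta}\Big)\mathbb E_QI_1+\frac{\mathrm is}{\pi\beta N}\mathbb E_QI_2+O(\theta\varepsilon^{1/24}).
$$

The resolvent identity gives

$$
I_1=\frac{\langle\partial_w(wR)\,B\rangle}{2w},\qquad I_2=\frac{\langle\operatorname{Im}(wR)\,B\rangle}{\operatorname{Im}w^2}.
$$

Lemma 2 and Cauchy's estimate on a circle of radius $c\eta$ show that $\mathbb E_QI_1=O(1+\sqrt\theta/\eta)$. At $w_0$, Lemma 1 gives

$$
\langle B\operatorname{Im}\Pi\rangle=-\frac{\langle T\Pi^2\rangle-\langle T|\Pi|^2\rangle}{2\mathrm iD}=-\frac{\mathrm i}2 .
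$$

This identity is the reason why $\Sigma$ and $\gamma$ drop out of the answer. It implies $\mathbb E_QI_2=-\mathrm i/(4w_0\eta)+O(1+\sqrt\theta/\eta)$. Therefore

$$
\mathbb E_Q\Delta=\frac s{4\pi\beta w_0N\eta}+O(\theta\varepsilon^{1/24}).\tag{24}
$$

By (23), this also holds when $\eta$ is not small.

Let $F_\star(\eta)$ be defined like $F(\eta)$, with the sum replaced by $N$ times the Marčenko–Pastur integral. Then $F-F_\star$ vanishes at $\eta=\pi/2$, and its derivative is $-(2N/\pi)\operatorname{Re}(w\Delta)$. By (24),

$$
\frac d{d\eta}\ln\mathbb E\,e^{s(F-F_\star)}=-\frac{s^2}{2\beta\pi^2\eta}+O\Big(\frac{|s|\sigma}\eta\Big[\Big(\frac\sigma{N\eta}\Big)^{1/24}+\eta^{1/24}\Big]\Big)
$$

for $\eta\ge\eta_0:=\sigma/(\theta_0N)$. If $\eta_0>1/2$, then (4) already follows from $|N_+-\kappa^\star N|\le N\le C\sigma$. Otherwise, integration gives

$$
\ln\mathbb E\,e^{s(F-F_\star)(\eta_0)}=\frac{s^2}{2\beta\pi^2}\ln\frac N\sigma+O(|s|\sigma).\tag{25}
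$$

It remains to remove the smoothing. At $\eta_0$, write $w^2=E+\mathrm iy$ and $u=(\lambda-E)/y$. Since $|E-\zeta|\le y$,

$$
\Big|\mathbf 1_{\lambda>\zeta}-1-\frac1\pi\arg(u-\mathrm i)-\frac u{\pi(1+u^2)}\Big|\le\frac C{1+u^2}.
$$

The functions $u/(1+u^2)$ and $1/(1+u^2)$ are the real and imaginary parts of $y/(\lambda-w^2)$. Summing over the eigenvalues gives

$$
|N_+-N-F|\le C\sigma|\langle TR\rangle|,
$$

and in the same way $|\kappa^\star N-N-F_\star|\le C\sigma$.

For $0\le t\le1$, the tilt by $s[(1-t)F+tN_+]$ is $\sigma$-tame. By Lemma 2, the $t$-derivative of

$$
\ln\mathbb E\exp\big\{s[(1-t)(F-F_\star)+t(N_+-\kappa^\star N)]\big\}
$$

is therefore $O(|s|\sigma)$. Together with (25), this proves (4). ∎

*Proof of the Corollary.* Put $X=N_+-\kappa^\star N$. Dividing (4) by $s$ and letting $s\to0$ gives $\mathbb EX=O(1)$. With $s=t/\sqrt{\ln N}$, the Laplace transform converges to $e^{t^2/(2\beta\pi^2)}$ for all real $t$. This gives convergence in law and of all moments, proving (i).

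For (ii), put $v=k^2/\ln(N/k)$, which tends to infinity, and take $s=tv/k$. Then (4) gives

$$
v^{-1}\ln\mathbb E\,e^{tvX/k}\to\frac{t^2}{2\beta\pi^2}.
$$

By the Gärtner–Ellis theorem, $X/k$ satisfies a large deviation principle with speed $v$ and rate $\beta\pi^2x^2/2$. This gives (5).

For point probabilities, transform one dataset into an independent copy, one sample at a time. All $M+1$ intermediate datasets have the same law, and $N_+$ moves by at most one at each step. Hence, for every integer $l$,

$$
(M+1)\,\mathbb P(N_+=l)\ge\mathbb P(N_+\ge l)\,\mathbb P(N_+\le l).
$$

If $k\gg\ln N$, then $\ln(M+1)=o(v)$. This gives the lower bound, and (5) gives the upper bound.

Finally, if (iii) failed, we could choose $\delta\to0$ and $N\to\infty$ with $|\delta|N\gg\ln N$ in a way that contradicts (ii). ∎

To conclude, the logarithmic singularity found in [1] for Gaussian noise persists for i.i.d. samples with convex concentration, under the covariance and bulk conditions (A) and (B). Near its maximum, and to leading exponential order, the likelihood of the number of retained components depends on the model only through $\beta$ and $\kappa^\star$. The single estimate (4) links this large deviation regime to the Gaussian fluctuations of variance $(\beta\pi^2)^{-1}\ln N$.

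Several questions are not settled here. For fixed $\delta\ne0$, we have neither shown that the rate in (iii) converges nor computed it, so the full function $\psi_\zeta$ of [1] has no counterpart in our setting yet. We have found the variance only to leading order. Thresholds at an edge or a cusp of the spectrum are also excluded, and would require a different stability analysis.
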